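# Sharp Minimax Regret for Contextual Linear Bandits with Stage-wise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual linear bandits in which an unknown linear cost must stay below a threshold in every round, with probability $1-\delta$. Pacchiano, Ghavamzadeh and Bartlett proved a regret bound of order $(1+\kappa)d\sqrt{T\log T\log(T/\delta)}$, where $\kappa$ is the sub-optimality of a known safe action divided by its safety gap. Their algorithm is tractable when each action set is a union of $K$ rays. For any sequence of such sets fixed before play, we give a polynomial-time algorithm with regret $\widetilde{\mathcal O}((1+\kappa)\sqrt{dT})$, a gain of $\sqrt d$. We then determine the minimax regret up to a universal constant. For $\kappa\ge1/2$ and $T$ above a polynomial threshold, it is

$$\kappa\sqrt{dT\log T\,\Big(D+\log\frac{\log T}{\delta}\Big)}.$$

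Here $D=\min\{d,\log(KT)\}$ for $K$ rays in oblivious environments, and $D=d$ for arbitrary star-convex sets or adaptive environments. The same rate holds for constraints in expectation. With $m$ constraints, $\delta$ is replaced by $\delta/m$.

**Keywords:** contextual bandits, linear bandits, constraints, safety, minimax regret

## 1 Introduction

In a *contextual linear bandit*, a learner repeatedly picks a vector from a changing action set and receives a noisy linear reward. The dependence of its regret on the dimension $d$ is governed by the size of these sets. Arbitrary sets lead to regret $\widetilde{\mathcal O}(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). Sets with few actions allow $\widetilde{\mathcal O}(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011).

Many applications also attach a cost to each action. A *stage-wise* constraint bounds the mean cost in every round separately, so that slack in one round cannot pay for a violation in another. For example, a physician may choose one of $K$ treatments, and a dose, for each arriving patient, while keeping that patient's expected toxicity below a limit. The action set is then a union of $K$ rays leaving a safe default, and it changes with the patient.

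Pacchiano et al. (2025) analyzed this problem through their LC-LUCB algorithm. Its regret bound is linear in $d$ however small $K$ is, and their lower bound does not match it.

We describe the setting in Section 2 and earlier results in Section 3. In Sections 4.1 and 4.2 we give an algorithm that saves a factor of $\sqrt d$ on unions of rays, and on polytopes with few vertices. Section 4.3 improves the logarithmic factors for arbitrary, adaptively chosen star-convex sets. Section 4.4 shows that the two bounds together are optimal up to a constant, and Section 4.5 treats multiple constraints. Section 5 covers constraints in expectation.

## 2 Problem Formulation

**Notation.** We write $\|a\|_V=\sqrt{a^\top Va}$ and $[T]=\{1,\dots,T\}$. The symbol $\asymp$ means equality up to universal constants, and $\widetilde{\mathcal O}$ hides logarithmic factors.

In round $t\in[T]$, the learner sees a compact set $\mathcal A_t\subset\mathbb R^d$, selects $X_t\in\mathcal A_t$, and observes

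$$R_t=\langle X_t,\theta_*\rangle+\xi_t^r,\qquad C_t=\langle X_t,\mu_*\rangle+\xi_t^c .$$

An action $x$ is *feasible* if $\langle x,\mu_*\rangle\le\tau$, where $\tau\le1$ is known. With $x_t^*$ the best feasible action in $\mathcal A_t$, the regret is $\mathcal R(T)=\sum_t\langle x_t^*-X_t,\theta_*\rangle$. The horizon $T\ge2$ and the confidence level $\delta\in(0,1)$ are known. The following assumptions are those of Pacchiano et al. (2025).

**Assumption 1 (sub-Gaussian noise).** Given everything up to and including the choice of $X_t$, each of $\xi_t^r,\xi_t^c$ is centered and $R$-sub-Gaussian. We take $R\ge1$.

**Assumption 2 (boundedness).** For known $S$ and $L$, we have $\|\theta_*\|,\|\mu_*\|\le S$. Every available action has norm at most $L$, and its mean reward and mean cost lie in $[0,1]$.

**Assumption 3 (safe action).** A known action $x_0$ lies in every $\mathcal A_t$. Its mean reward $r_0$ and mean cost $c_0<\tau$ are known.

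The *safety gap* is $\Gamma=\tau-c_0$, the *sub-optimality* is $\Delta=1-r_0$, and $\kappa=\Delta/\Gamma$.

**Definition 4 (environments).** An *adaptive* environment may generate action sets and noise from the parameters, the past and its own randomness. An environment is *oblivious* if its action sets are fixed before play and the conditional law of $(\xi_t^r,\xi_t^c)$ depends only on $t$ and $X_t$. An algorithm is *$\delta$-safe* on a class of environments if, in each of them, all its actions are feasible with probability at least $1-\delta$.

Action sets drawn from an exogenous random process are covered by the oblivious case, by conditioning on them.

**Definition 5 (type).** An environment has *type $(K,q)$* if each $\mathcal A_t-x_0$ is contained in a union of $K$ linear subspaces of dimension at most $q$. The subspaces may change with $t$.

A *finite star-convex set*, that is, a union of $K$ segments starting at $x_0$, has type $(K,1)$. Every set has type $(1,d)$.

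**Notation.** We center everything at the safe action. Let $\mathcal D_t=\mathcal A_t-x_0$, $r(a)=\langle a,\theta_*\rangle$ and $c(a)=\langle a,\mu_*\rangle$. *Playing $a_t$* means selecting $X_t=x_0+a_t$. On $\mathcal D_t$ we have $|r|,|c|\le1$, and $a$ is feasible exactly when $c(a)\le\Gamma$. We write $a_t^*=x_t^*-x_0$ and $r_t^*=r(a_t^*)\in[0,\Delta]$. Each algorithm specifies a number $\ell\ge1$ and uses

$$\Lambda=\log\Big(e+\frac{4TL^2S^2}{d}\Big),\qquad \lambda=\frac{R^2\ell}{S^2},\qquad \beta=4R\sqrt\ell,\qquad H=d\Lambda\beta^2. \tag{1}$$

## 3 Related Work

Linear bandits with stage-wise constraints were studied by Amani et al. (2019), Moradipari et al. (2021) and Pacchiano et al. (2021). The contextual formulation used here, and the upper bound in terms of $\kappa$, are due to Pacchiano et al. (2025). Dragazis and Pacchiano (2026) obtain regret $\widetilde{\mathcal O}(d\sqrt T)$ in a related contextual model with scalar doses.

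The closest algorithmic work is Hutchinson et al. (2024). Their ROFUL algorithm finds an optimistic action and shrinks it toward the safe action, and both of our algorithms use this idea. Their Safe-PE algorithm has regret $\widetilde{\mathcal O}(\sqrt{dT}/\Gamma^2)$ on one fixed finite star-convex set. It discards rays over successive phases, so it does not apply when the rays change in each round.

Lower bounds of order $\sqrt T$ divided by a safety margin are known for multi-armed bandits and tabular MDPs (Stradi et al., 2025; Genalti et al., 2025; Zuo and Stradi, 2026). They do not determine the joint dependence on $d$, $K$ and $\delta$ in the linear problem.

From unconstrained bandits we borrow the separation of data into layers (Auer, 2002; Chu et al., 2011). We also borrow the geometrically growing contexts with which Li et al. (2019) proved an $\Omega(\sqrt{dT\log T\log K})$ lower bound. For infinite action sets, Li et al. (2021) attain $d\sqrt{T\log T}$ up to iterated logarithms. Lattimore (2023) and Jin (2026) show that adaptivity can make unconstrained estimation and regret minimization polynomially harder in $d$.

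### 3.1 A Summary of the Results

The table treats $R$, $L$ and $S$ as constants.

| Result | Action sets | Order of regret |
|---|---|---|
| LC-LUCB (Pacchiano et al., 2025) | changing, star-convex | $(1+\kappa)d\sqrt{T\log T\log(T/\delta)}$ |
| Safe-PE (Hutchinson et al., 2024) | one fixed set of $K$ rays | $\widetilde{\mathcal O}(\sqrt{dT}/\Gamma^2)$ |
| **Theorem 11** (leading term) | changing, $K$ rays, oblivious | $(1+\kappa)\sqrt{dT\log T\log(KT/\delta)}$ |
| **Theorem 13** | changing, star-convex, adaptive | $(1+\kappa)\sqrt{dT\log T\,(d+\log\frac{\log T}{\delta})}$ |
| Lower bound of Pacchiano et al. (2025) | star-convex | $\max\{d\sqrt T,\Delta/\Gamma^2\}$ |
| **Lower bound, Theorem 14** | type $(K,q)$ | $\kappa\sqrt{dT\log T\,(D+\log\frac{\log T}{\delta})}$ |

Here and below,

$$D=\min\{d,\;q+\log(KT)\}\ \text{ for oblivious environments},\qquad D=d\ \text{ for adaptive ones}. \tag{2}$$

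## 4 High Probability Constraint Satisfaction

Throughout this section we use the geometric condition of Pacchiano et al. (2025).

**Assumption 6 (star-convexity).** If $a\in\mathcal D_t$ and $\gamma\in[0,1]$, then $\gamma a\in\mathcal D_t$.

### 4.1 Algorithm

To save the factor $\sqrt d$, we need estimators whose design is independent of their own noise. Shrinking an action according to the current cost estimate would destroy this independence. We therefore keep several layers of data. Each layer explores at a scale whose safety has been certified by the layer before it.

Set $\ell=2q+\log(2KT^2/\delta)$, and let $J\ge0$ be the least integer with $8H\cdot4^J\ge T$. Note that $J\le T$. Define

$$\gamma(\varepsilon)=\frac{\Gamma}{\Gamma+2\varepsilon},\qquad \varepsilon_s=2^{-s},\qquad \gamma_s=\gamma(\varepsilon_s).$$

Layer $s\in[J]$ stores a set $\Psi_s$ of past rounds, initially empty. From these rounds it computes

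$$V_s=\lambda I+\sum_{i\in\Psi_s}a_ia_i^\top,\qquad w_s(a)=\beta\|a\|_{V_s^{-1}},$$

$$\hat r_s(a)=a^\top V_s^{-1}\sum_{i\in\Psi_s}(R_i-r_0)a_i,\qquad \hat c_s(a)=a^\top V_s^{-1}\sum_{i\in\Psi_s}(C_i-c_0)a_i .$$

> **Algorithm 1: Safe Layered Elimination (SLE).** In round $t$, set $\mathcal B_0=\mathcal D_t$. For $s=1,\dots,J$:
>
> 1. If some $a\in\mathcal B_{s-1}$ has $w_s(a)>\varepsilon_s$, play $\gamma_{s-1}a$, add $t$ to $\Psi_s$, and end the round.
> 2. Otherwise let $\mathcal C_s=\{a\in\mathcal B_{s-1}:\hat c_s(a)\le\Gamma+\varepsilon_s\}$ and $v_s=\max_{a\in\mathcal C_s}\hat r_s(a)$.
> 3. Let $\mathcal B_s=\{a\in\mathcal C_s:\hat r_s(a)+\varepsilon_s\ge\gamma_s(v_s-\varepsilon_s)\}$.
>
> If the loop finishes, play $\gamma_Ja$ for some $a\in\mathcal B_J$ and store nothing.

The choice in Step 1 follows a fixed rule that depends only on $\mathcal B_{s-1}$ and $V_s$. If a set becomes empty, the algorithm plays $0$ and ends the round. The factor $\gamma_s$ in Step 3 is needed because the action attaining $v_s$ may be infeasible, and so may have a higher reward than $a_t^*$.

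#### 4.1.1 Computational Tractability of SLE

Steps 2 and 3 intersect the candidate set with half-spaces. If $\mathcal A_t$ consists of $K$ segments, then each $\mathcal B_s$ consists of at most $K$ segments, and $w_s$ and $\hat r_s$ are maximized at endpoints. A round takes $\mathcal O((J+1)Kd^2)$ arithmetic operations.

Suppose instead that $\mathcal A_t=\mathrm{conv}\{x_0,x_1,\dots,x_K\}$. A linear function on the intersection of this polytope with a half-space is maximized at a vertex of the polytope or on one of its edges. We may therefore replace $\mathcal A_t$ by the union of the triangles $\mathrm{conv}\{x_0,x_i,x_j\}$ without changing the optimal value. This union is star-convex and has type $(K^2,2)$. Each $\mathcal B_s$ is then a union of at most $K^2$ polygons with at most $2s+3$ sides, so SLE again runs in polynomial time.

### 4.2 Regret Analysis

We start with the elliptical potential lemma. Its last inequality uses $\lambda\ge1/S^2$.

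**Lemma 7 (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11).** If $W_1\succ0$ and $W_{i+1}=W_i+a_ia_i^\top$, then

$$\sum_{i=1}^n\min\{1,\|a_i\|^2_{W_i^{-1}}\}\le2\log\frac{\det W_{n+1}}{\det W_1}.$$

If $W_1=\lambda I$, $n\le T$ and $\|a_i\|\le2L$, then $\log(\det W_{n+1}/\det W_1)\le d\Lambda$.

**Lemma 8 (confidence).** In an oblivious environment of type $(K,q)$, the following event $\mathcal E$ has probability at least $1-\delta$. At the start of every round $t$, for all $s\in[J]$ and $a\in\mathcal D_t$,

$$|\hat r_s(a)-r(a)|\le w_s(a),\qquad |\hat c_s(a)-c(a)|\le w_s(a).$$

**Proof.** See Appendix A. ∎

Call $a\in\mathcal D_t$ *$\varepsilon$-good* if $c(a)\le\Gamma+2\varepsilon$ and $r(a)\ge\gamma(\varepsilon)r_t^*-4\varepsilon$.

**Lemma 9 (shrinking).** Let $a\in\mathcal D_t$, $\varepsilon\ge0$ and $\gamma=\gamma(\varepsilon)$. If $c(a)\le\Gamma+2\varepsilon$, then $\gamma a$ is feasible. If $a$ is $\varepsilon$-good, then also $r_t^*-r(\gamma a)\le4(1+\kappa)\gamma\varepsilon$.

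**Proof.** First, $c(\gamma a)\le\gamma(\Gamma+2\varepsilon)=\Gamma$. Second, since $1-\gamma=2\gamma\varepsilon/\Gamma$,

$$r_t^*-\gamma r(a)\le(1-\gamma^2)r_t^*+4\gamma\varepsilon\le2(1-\gamma)\Delta+4\gamma\varepsilon=4(1+\kappa)\gamma\varepsilon .\qquad∎$$

The factor $\gamma$ in this bound matters. Shrinking reduces the width of the played action and the regret bound in the same proportion, which avoids a second factor of $1/\Gamma$ in the leading term.

**Lemma 10 (elimination).** On $\mathcal E$, every set $\mathcal B_s$ formed in round $t$ contains $a_t^*$, and all its members are $\varepsilon_s$-good.

**Proof.** For $s=0$ this follows from $|r|,|c|\le1$. Suppose it holds for $s-1$ and Step 2 is reached in layer $s$. Then both estimates are accurate to within $\varepsilon_s$ on $\mathcal B_{s-1}$. Hence $a_t^*\in\mathcal C_s$, we have $v_s\ge r_t^*-\varepsilon_s$, and every $a\in\mathcal C_s$ satisfies $c(a)\le\Gamma+2\varepsilon_s$.

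Let $a'$ attain $v_s$. By Lemma 9, $\gamma_sa'$ is feasible, so

$$\gamma_s(v_s-\varepsilon_s)\le r(\gamma_sa')\le r_t^*\le\hat r_s(a_t^*)+\varepsilon_s .$$

Thus $a_t^*\in\mathcal B_s$. Finally, each $a\in\mathcal B_s$ satisfies

$$r(a)\ge\gamma_s(v_s-\varepsilon_s)-2\varepsilon_s\ge\gamma_sr_t^*-4\varepsilon_s.\qquad∎$$

We can now state the main upper bound.

**Theorem 11 (regret bound for SLE).** In an oblivious environment of type $(K,q)$, with probability at least $1-\delta$, all actions of SLE are feasible and

$$\mathcal R(T)\le(1+\kappa)\Big(80\sqrt{HT}+\frac{64H\log_2(1/\Gamma)}{\Gamma}\Big),\qquad H=16R^2d\Lambda\Big(2q+\log\frac{2KT^2}{\delta}\Big).$$

On the same event, $\mathcal R(T)\le(1+\kappa)\big(80+12\sqrt{\log_2(1/\Gamma)}\big)\sqrt{HT}$.

**Proof.** Work on $\mathcal E$ and put $\eta_s=\gamma_s\varepsilon_s$, so that $1/\eta_s=2^s+2/\Gamma$. Let $n_s$ be the final size of $\Psi_s$. By Lemmas 9 and 10, all actions are feasible and

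$$\mathcal R(T)\le4(1+\kappa)\Big(\sum_{s=1}^Jn_s\eta_{s-1}+T\eta_J\Big). \tag{3}$$

A round stored in layer $s$ has $w_s(a_t)>\gamma_{s-1}\varepsilon_s=\eta_{s-1}/2$. Since $\eta_{s-1}/(2\beta)\le1$, Lemma 7 gives

$$n_s\eta_{s-1}^2\le8H. \tag{4}$$

If $J\ge1$, then $2^J\le2\sqrt{T/(8H)}$. Using $\log_2(2^J\Gamma)\le2^J\Gamma$, we obtain

$$\sum_{s=1}^Jn_s\eta_{s-1}\le8H\Big(2^J+\frac{2J}{\Gamma}\Big)\le8H\Big(3\cdot2^J+\frac{2\log_2(1/\Gamma)}{\Gamma}\Big)\le6\sqrt{8HT}+\frac{16H\log_2(1/\Gamma)}{\Gamma}.$$

If $J=0$, the sum is empty. In both cases $T\eta_J\le T2^{-J}\le\sqrt{8HT}$. Substituting into (3) proves the first bound.

Since $\eta_s\le\Gamma/2$, we also have $\mathcal R(T)\le2(1+\kappa)\Gamma T$. The second bound follows from $\min\{x+y,z\}\le x+\sqrt{yz}$ for $x,y,z\ge0$. ∎

For $K$ rays, or polytopes with $K$ vertices, the regret is therefore $\widetilde{\mathcal O}((1+\kappa)\sqrt{dT})$ at every horizon. The condition on the noise in Definition 4 affects only logarithmic factors.

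**Corollary 12 (martingale noise).** Suppose the action sets have type $(K,q)$ and are fixed before play, while the noise satisfies only Assumption 1. With its feedback randomly rounded, SLE satisfies Theorem 11 with probability at least $1-2\delta$, with $R$ replaced by $2+2R\sqrt{2\log(2T/\delta)}$.

**Proof.** See Appendix A. ∎

### 4.3 Arbitrary Action Sets and Adaptive Environments

The squared confidence radius of LC-LUCB is of order $d\log(T/\delta)$. We reduce it to order $\ell=d+\log(4\Lambda/\delta)$ by periodically discounting the Gram matrix.

An *epoch* starts from a matrix $W$ and centers $\theta^\circ,\mu^\circ$. The first epoch uses $W=\lambda I$ and zero centers. With sums taken over the past rounds of the current epoch, let

$$V=W+\sum a_ia_i^\top,\qquad \hat\theta=V^{-1}\Big(W\theta^\circ+\sum(R_i-r_0)a_i\Big),\qquad w(a)=\beta\|a\|_{V^{-1}}.$$

Define $\hat\mu$ in the same way from the costs, and put $\hat r(a)=\langle a,\hat\theta\rangle$ and $\hat c(a)=\langle a,\hat\mu\rangle$.

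> **Algorithm 2: Restarted Safe UCB.** In round $t$:
>
> 1. Let $\bar a$ maximize $\hat r(a)+w(a)$ over $\{a\in\mathcal D_t:\hat c(a)-w(a)\le\Gamma\}$.
> 2. Play $a_t=\gamma(w(\bar a))\,\bar a$ and update $V,\hat\theta,\hat\mu$.
> 3. If $\log(\det V/\det W)\ge4d$, start a new epoch from $V/16$, $\hat\theta$ and $\hat\mu$.

**Theorem 13 (regret bound for arbitrary sets).** In any adaptive environment, with probability at least $1-\delta$, all actions of Algorithm 2 are feasible and

$$\mathcal R(T)\le72(1+\kappa)R\sqrt{dT\Lambda\,\big(d+\log(4\Lambda/\delta)\big)}.$$

**Proof.** *Number of epochs.* Let $w_t$ be the width function in round $t$. We always have $w_t(a_t)=\gamma(w_t(\bar a))\,w_t(\bar a)\le\Gamma/2$, so $\|a_t\|_{V^{-1}}\le1$. One update therefore at most doubles $\det V$, and $\log(\det V/\det W)\le5d$ at all times.

Each restart raises $\log\det W$ by at least $4d-d\log16\ge d$. By induction, $W\preceq\lambda I+\sum_{t\le T}a_ta_t^\top$. By Lemma 7 there are at most $\Lambda+1\le2\Lambda$ epochs. Applying Lemma 7 within each epoch gives

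$$\sum_tw_t(a_t)^2\le\beta^2\cdot10d\cdot2\Lambda=20H. \tag{5}$$

*Confidence.* Condition on the history at the start of an epoch. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$, at all times in the epoch,

$$\Big\|\sum\xi_i^ra_i\Big\|_{V^{-1}}^2\le R^2\Big(\log\frac{\det V}{\det W}+2\log\frac1{\delta'}\Big).$$

Take $\delta'=\delta/(4\Lambda)$ and a union bound over the epochs and both signals. The right side is at most $5R^2\ell$.

Suppose an epoch starts with $\|\theta^\circ-\theta_*\|_W\le R\sqrt\ell$, as the first one does. Since $V(\hat\theta-\theta_*)=W(\theta^\circ-\theta_*)+\sum\xi_i^ra_i$ and $V\succeq W$, throughout the epoch

$$\|\hat\theta-\theta_*\|_V\le(1+\sqrt5)R\sqrt\ell\le\beta .$$

Dividing $V$ by $16$ restores the starting condition for the next epoch. The same holds for $\hat\mu$. Hence both estimates are always accurate to within $w$.

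*Regret.* On this event, $a_t^*$ satisfies the constraint in Step 1. With $\varepsilon=w_t(\bar a)$, it follows that $r(\bar a)\ge r_t^*-2\varepsilon$ and $c(\bar a)\le\Gamma+2\varepsilon$, so $\bar a$ is $\varepsilon$-good. By Lemma 9, $a_t$ is feasible and has regret at most $4(1+\kappa)w_t(a_t)$. Cauchy–Schwarz and (5) give $\mathcal R(T)\le18(1+\kappa)\sqrt{HT}$, which is the claim. ∎

### 4.4 Lower Bound

Let $\ell_0=d+\log\frac{\log T}{\delta}$ and $\omega=\frac12\min\{\Gamma,1-\tau\}$. Note that $\omega=\Gamma/2$ when $\tau\le1/2$.

**Theorem 14 (lower bound).** There is a universal constant $c_\star>0$ with the following property. Let $R=1$, $L=S=3$, $d\ge4$, $\delta\le1/100$, $0\le c_0<\tau<1$, $0\le r_0<1$, and

$$T\ge\max\{2^{16},\ (d\ell_0)^2,\ d\ell_0\,\omega^{-2}\log T\}. \tag{6}$$

Consider an algorithm that is $\delta$-safe on the oblivious, or on the adaptive, environments of type $(K,q)$. Let $D$ be the corresponding value in (2). Then there is an oblivious environment of type $(K,q)$, with standard Gaussian noise, in which with probability at least $1/10$

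$$\mathcal R(T)\ge c_\star\,\kappa\sqrt{dT\log T\,\Big(D+\log\frac{\log T}{\delta}\Big)} .$$

For $q=1$, its action sets are unions of at most $K$ segments starting at $x_0$.

**Proof.** See Appendix B. ∎

The hard environment is oblivious in both cases. Thus an algorithm that is safe against adaptive environments cannot achieve the $\sqrt d$ saving even in oblivious ones. This is why two algorithms are needed.

Define the *minimax regret* of a class as the infimum of all $B$ with the following property: some algorithm, in every environment of the class, with probability at least $1-\delta$ plays only feasible actions and has $\mathcal R(T)\le B$.

**Corollary 15 (minimax regret).** Under the conditions of Theorem 14, suppose also that $\kappa\ge1/2$ and $T\ge d\ell_0\,\omega^{-2}\log^3T$. For both the oblivious and the adaptive class of type $(K,q)$, the minimax regret is

$$\asymp\ \kappa\sqrt{dT\log T\,\Big(D+\log\frac{\log T}{\delta}\Big)}.$$

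**Proof.** The lower bound is Theorem 14, since $\delta<1/10$. For the upper bound, note that $\Lambda\le2\log T$ and $1+\kappa\le3\kappa$. If $D=d$, use Theorem 13. Otherwise use Theorem 11, where $H=\mathcal O(d(D+\log(1/\delta))\log T)=\mathcal O(d\ell_0\log T)$. Since $1/\Gamma\le T$, the condition on $T$ makes the additive term $\mathcal O(\sqrt{HT})$. ∎

The condition $\kappa\ge1/2$ holds whenever $r_0\le1/2$. Pacchiano et al. (2025) asked whether the quadratic dependence on $1/\Gamma$ in their lower bound is the right one. At the horizons covered by Corollary 15, the minimax regret is exactly linear in $1/\Gamma$, and their term $\Delta/\Gamma^2$ is of lower order.

### 4.5 Extension to Multiple Constraints

Suppose there are $m$ cost signals, each satisfying the assumptions above. Let their safety gaps be $\Gamma_i$, and put $\Gamma=\min_i\Gamma_i$.

**Theorem 16.** With $m$ constraints, Theorems 11 and 13 hold with $\delta/m$ in place of $\delta$ in $\ell$ and in the regret bounds. If all constraints share $c_0$ and $\tau$, then Theorem 14 and Corollary 15 hold with $\delta/m$ in place of $\delta$ in $\ell_0$ and in the rate.

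**Proof.** Apply each algorithm's cost test to every constraint $i$, with $\Gamma_i$ in place of $\Gamma$. Lemma 9 remains valid because $\gamma(\varepsilon)(\Gamma_i+2\varepsilon)\le\Gamma_i$. The union bounds now cover $m+1\le2m$ signals, and the upper bounds are otherwise unchanged. The lower bound is proved in Appendix B.3. ∎

## 5 Constraints in Expectation

We now drop Assumption 6. The learner selects a distribution $\pi_t$ on $\mathcal D_t$ and plays $a_t\sim\pi_t$. We extend $r$ and $c$ to distributions by averaging. The constraint is $c(\pi_t)\le\Gamma$, and the regret compares $r(\pi_t)$ with the value of the best feasible distribution.

Run either algorithm on the set of distributions over $\mathcal D_t$, with three changes.

- Interpret $\gamma\pi$ as the mixture that follows $\pi$ with probability $\gamma$ and plays $0$ otherwise.
- For each action $a$, clip $\hat r(a)$ and $\hat c(a)$ to $[-1,1]$, and let $w(a)=\min\{2,\beta\|a\|_{V^{-1}}\}$. Extend these three functions to distributions by averaging.
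- In Algorithm 2, divide $(a_t,R_t-r_0,C_t-c_0)$ by $\max\{1,\|a_t\|_{V^{-1}}\}$ before updating.

**Theorem 17.** For a constraint in expectation, the modified algorithms satisfy Theorems 11 and 13 with probability at least $1-2\delta$, with the regret bounds multiplied by $3$. Theorem 14 and Corollary 15 also hold.

**Proof.** The proof of Lemma 8 applies after also conditioning on the independent seeds used to draw $a_t$ from $\pi_t$. In Algorithm 2, rescaling keeps the noise $R$-sub-Gaussian and gives each update $V^{-1}$-norm at most one. Its epoch count and confidence bounds are therefore unchanged.

Since $|r|,|c|\le1$, the confidence bounds survive clipping, and then averaging. Also $w(\gamma\pi)=\gamma w(\pi)$. Hence Lemmas 9 and 10, and the per-round regret bounds, hold for distributions.

It remains to sum the widths. For a random variable $Z\in[0,4]$, convexity gives $\mathbb Ee^{-Z/4}\le e^{-\mathbb EZ/8}$. Apply this conditionally to $Z=I_tw_t(a_t)^2$, where $w_t$ is the width function in use and $I_t\in\{0,1\}$ is known before $a_t$ is drawn. By Markov's and Jensen's inequalities, with probability at least $1-\delta'$,

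$$\sum_tI_tw_t(\pi_t)^2\le2\sum_tI_tw_t(a_t)^2+8\log(1/\delta').$$

Moreover $w(a)^2\le\beta^2\min\{1,\|a\|^2_{V^{-1}}\}$, so Lemma 7 bounds the right side.

For SLE, let $I_t$ indicate that round $t$ is stored in layer $s$, and take $\delta'=\delta/T$ for each layer. The right side is at most $5H$, so (4) holds with $20H$. For Algorithm 2, take $I_t=1$ and $\delta'=\delta$. Then $\sum_tw_t(\pi_t)^2\le41H$ replaces (5). This proves the upper bounds. The lower bound is proved in Appendix B.3. ∎

With $K$ arms per round, every step of SLE is a linear program, and the regret is $\widetilde{\mathcal O}((1+\kappa)\sqrt{dT})$. This improves by $\sqrt d$ on the bound for the OPLB algorithm of Pacchiano et al. (2025). Taking $d=K$ recovers, up to logarithms, the multi-armed rate for which they use a separate algorithm.

## 6 Conclusions

With few rays or arms per round, fixed before play, stage-wise safety is compatible with regret $\widetilde{\mathcal O}((1+\kappa)\sqrt{dT})$ in polynomial time. For $\kappa\ge1/2$, our bounds give the dependence of the minimax regret on $d,T,K,q,\delta$ and $\kappa$ up to a universal constant.

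The matching lower bound fixes $R,L,S$ and needs a polynomially large horizon. We do not determine the exact logarithmic factors as $\kappa\to0$, where learning the reward dominates. We also do not know whether the factor $\log_2(1/\Gamma)$ in the additive term of Theorem 11 is necessary.

## Appendix A. Proofs of Section 4

**Proof of Lemma 8.** Take independent uniform seeds $U_{s,t}$ for $s\in[J+1]$ and $t\in[T]$. If round $t$ is stored in layer $s$, generate its noise pair as a function of $(t,X_t,U_{s,t})$. Use $s=J+1$ for rounds that are not stored. Since the environment is oblivious, this produces the correct law.

Fix $s$. Whether round $t$ is stored in layer $s$, and which action is then played, depend only on $\mathcal D_t$, the data of the layers below $s$, and $V_s$. By induction on $t$, the data of those layers, the set $\Psi_s$, and the actions stored in layer $s$ are functions of the seeds $U_{s',\cdot}$ with $s'<s$. Condition on these seeds. The design of layer $s$ is then deterministic, and its noise pairs are independent across rounds.

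At the start of round $t$,

$$\hat r_s(a)-r(a)=a^\top V_s^{-1}\sum_{i\in\Psi_s}\xi_i^ra_i-\lambda a^\top V_s^{-1}\theta_* .$$

Suppose $\|a\|_{V_s^{-1}}=1$. The second term is at most $\sqrt\lambda S=R\sqrt\ell$ in absolute value. The first term is $R$-sub-Gaussian, because $\sum_i(a^\top V_s^{-1}a_i)^2\le1$.

In each of the $K$ subspaces covering $\mathcal D_t$, the unit sphere of $\|\cdot\|_{V_s^{-1}}$ has a $\frac12$-net of size at most $5^q\le e^{2q}$. The supremum of a linear function over this sphere is at most twice its maximum over the net. So, except with probability $e^{2q-\ell}=\delta/(2KT^2)$, the absolute error is at most $(1+2\sqrt2)R\sqrt\ell\le\beta$ on the whole sphere. A union bound over two signals, $K$ subspaces, $T$ rounds and $J\le T$ layers finishes the proof. ∎

**Proof of Corollary 12.** We use randomized rounding, in the spirit of Agrawal and Goyal (2012). Let $Q=1+R\sqrt{2\log(2T/\delta)}$. In each round, select one of $R_t-r_0$ and $C_t-c_0$ by a fair coin. Clip it to $[-Q,Q]$ and round it to $\pm Q$ without bias. Give SLE twice the result as the value of that centered signal, and $0$ as the value of the other.

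The reported pair takes four values. Its conditional law is determined by the conditional means of the two clipped signals. Clipping changes each mean by at most

$$\int_{Q-1}^\infty2e^{-x^2/(2R^2)}\,dx\le R\delta/T .$$

The report is therefore within total variation distance $\delta/T$ of the corresponding four-point law with mean exactly $(r(a_t),c(a_t))$. That law depends only on $a_t$, and its centered coordinates are $2Q$-sub-Gaussian by Hoeffding's lemma. It defines an oblivious environment, to which Theorem 11 applies. The two runs can be coupled so that they agree with probability at least $1-\delta$. ∎

## Appendix B. Lower Bounds

We draw the cost parameter from a Gaussian prior with about $\log T$ scales, and test one scale in each phase. Four choices of directions then give the four terms of the bound.

### B.1 The Construction

Each case below specifies a block size $k\le d-3$. Put $p=k\lfloor(d-3)/k\rfloor\ge d/8$, and split $[p]$ into blocks of size $k$. For a block $B$, let $\mathcal Q_B\subset\mathbb R^p$ be the set of $2^k$ unit vectors with entries $\pm1/\sqrt k$ on $B$ and zero elsewhere.

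There are $M=\lfloor\frac18\log_2T\rfloor$ phases. Note that $M\ge2$ and $\frac1{12}\log T\le M\le\log T$. Each phase has $n\in[T/(2M),T/M]$ rounds, and any remaining rounds offer only $x_0$. When a case uses a periodic schedule, we take $n$ to be a multiple of the period. This is possible because every period is at most $d2^M\le T^{3/8}$.

Let $\zeta=10^{-6}$, $\sigma^2=\zeta p/n$ and $z_j=2^{j-M}$. Draw independent $g_1,\dots,g_M\sim N(0,I_p)$, and define

$$\nu_j=\sigma\sum_{i<j}g_i/z_i,\qquad \nu=\nu_{M+1},\qquad h_j=\sum_{i=j}^M2^{j-i}g_i .$$

Then $h_j\sim N(0,v_jI)$ with $1\le v_j\le4/3$, and $h_j$ is independent of $g_1,\dots,g_{j-1}$. In $\mathbb R^3\times\mathbb R^p$, padded with zeros to dimension $d$, set

$$x_0=(1,0,0,0),\qquad\theta_*=(r_0,\Delta,0,0),\qquad\mu_*=(c_0,0,1,\nu),$$

$$a_j(u)=\big(0,\ 1,\ \Gamma+\omega-z_j\langle u,\nu_j\rangle,\ z_ju\big).$$

In round $t$ of phase $j$, the set $\mathcal D_t$ is the union of the segments $[0,a_j(u)]$, where $u$ ranges over a finite set $\mathcal U_t$ of unit vectors. We have

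$$r(a_j(u))=\Delta,\qquad c(a_j(u))=\Gamma+\omega+\sigma\langle u,h_j\rangle. \tag{7}$$

**Validity.** Let $\rho=2\sqrt{\ell_0}$ and $\mathcal V=\{\max_j\|g_j\|\le\rho\}$. Since $\rho\ge\sqrt p+\sqrt{2\log(M/\delta)}$, Gaussian concentration gives $\mathbb P(\mathcal V)\ge1-\delta$. Also $\sigma^2\rho^2\le10^{-5}d\ell_0(\log T)/T$, so (6) implies

$$2\sigma\rho\le\omega,\qquad 2^M\sigma\rho\le1. \tag{8}$$

On $\mathcal V$ it follows that $\|\nu_j\|\le1$, and that $c(a_j(u))\in[\Gamma,\Gamma+2\omega]$ for every unit vector $u$. As $\tau+2\omega\le1$, Assumption 2 holds with $L=S=3$. Let the algorithm play $x_0$ on any input for which it is undefined. Then

$$\mathbb P(\mathcal V\text{ holds and all actions are feasible})\ge1-2\delta. \tag{9}$$

**Reduction to costly rounds.** Write the learner's action as $\alpha_ta_j(u_t)$, with $\alpha_t\in[0,1]$ and $u_t\in\mathcal U_t$. Define $b_t\in\mathbb R\cup\{\infty\}$ by $\alpha_t=\Gamma/(\Gamma+\omega+\sigma b_t)$. By (7), the action is feasible exactly when

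$$\langle u_t,h_j\rangle\le b_t. \tag{10}$$

Let $b_t^*=\min_{u\in\mathcal U_t}\langle u,h_j\rangle$. For $0<y\le\rho$, call round $t$ *$y$-costly* if $b_t\ge b_t^*+y$. On $\mathcal V$, the optimal value is $\Delta\Gamma/c^*$, where $c^*=\Gamma+\omega+\sigma b_t^*\in[\Gamma,2\Gamma]$. Since $\sigma y\le\Gamma$, a costly round has regret at least

$$\frac{\Delta\Gamma}{c^*}-\frac{\Delta\Gamma}{c^*+\sigma y}\ge\frac{\kappa\sigma y}{6}.$$

In each case we will show that

$$\frac1{Mn}\sum_{t\le Mn}\mathbb P(\text{round }t\text{ is }y\text{-costly})\ge\frac14. \tag{11}$$

This implies that, with probability at least $1/7$, at least $Mn/8$ rounds are costly. Feasible actions have nonnegative regret. So by (9), with probability at least $1/7-2\delta\ge1/10$, the event $\mathcal V$ holds and

$$\mathcal R(T)\ge\frac{\kappa y\,Mn\sigma}{48}\ge\frac{\kappa y}{48}\sqrt{\zeta pMT/2}=\Omega\big(\kappa y\sqrt{dT\log T}\big). \tag{12}$$

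By averaging, some fixed $(g_j)$ satisfying $\mathcal V$ and some fixed sets $(\mathcal U_t)$ give (12) with probability at least $1/10$. This is the required oblivious environment.

**The posterior.** Generate the cost noise as $\alpha_t\xi_t+\sqrt{1-\alpha_t^2}\,\xi_t'$. Here all $\xi_t$, all $\xi_t'$ and all reward noises are independent standard Gaussians. Put $Y_t=c(a_j(u_t))+\xi_t$, so that $C_t=c_0+\alpha_tY_t+\sqrt{1-\alpha_t^2}\,\xi_t'$.

For $t$ in phase $j$, let $\mathcal F_t$ be generated by the learner's random seed, all reward noises, all $\xi'_s$, the vectors $g_1,\dots,g_{j-1}$, and $(\mathcal U_s,Y_s)_{s<t}$. The pair $(u_t,b_t)$ is determined by $\mathcal F_t$ and $\mathcal U_t$.

Let $j(s)$ be the phase of round $s<t$. Given $g_1,\dots,g_{j-1}$ and $u_s$, the variable $Y_s$ equals a known number plus $2^{j(s)-j}\sigma\langle u_s,h_j\rangle+\xi_s$. Bayes' rule gives

$$h_j\mid\mathcal F_t\sim N(\hat h_t,P_t^{-1}),\qquad P_t=v_j^{-1}I+\sigma^2\sum_{s<t}4^{j(s)-j}u_su_s^\top, \tag{13}$$

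where $\hat h_t$ is the posterior mean.

We also use the following bound for $G\sim N(0,I_k)$:

$$\mathbb P(\|G\|_1<k/40)\le0.08. \tag{14}$$

Indeed, this event forces $|G_i|<1/20$ for at least half of the coordinates. Each coordinate satisfies this with probability at most $0.04$, so Markov's inequality applies.

### B.2 Proof of Theorem 14

Cases 1 and 2 offer a single ray per round. Its direction cycles through the blocks. For each block $B$, it runs through all of $\mathcal Q_B$ in $2^k$ consecutive rounds, which we call a *run*. Thus $\sum u_tu_t^\top=(n/p)I$ in every phase.

Let $\mathcal G_j$ be generated by $\mathcal F_t$ and $Y_t$, where $t$ is the last round of phase $j$. As in (13),

$$h_j\mid\mathcal G_j\sim N(\bar h_j,I/\varphi_j),$$

where $\varphi_j\in[3/4,5/4]$ is deterministic. For $t$ in phase $j$, define the slack $\psi_t=b_t-\langle u_t,\bar h_j\rangle$, which is $\mathcal G_j$-measurable. On $\{\psi_t\ge y\}$, round $t$ is $y$-costly with conditional probability at least $1/2$. In these two cases it therefore suffices to show that $\mathbb P(\psi_t\ge y)$ is at least $1/2$ on average over $t$.

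**Case 1: the term $\min\{d,\log T\}$.** Take $k=\min\{d-3,M\}$ and $y=\sqrt k/80$. Fix a run on block $B$ in phase $j$. The vector $G=\sqrt{\varphi_j}(h_j-\bar h_j)$ is standard Gaussian and independent of $\mathcal G_j$.

Let $t^\circ$ be the round of the run whose direction has the same signs as $G_B$. It is uniform on the run and independent of $\mathcal G_j$. If all actions are feasible, (10) gives

$$\psi_{t^\circ}\ge\|G_B\|_1/\sqrt{k\varphi_j}.$$

By (9) and (14), the average of $\mathbb P(\psi_t\ge y)$ over the run equals $\mathbb P(\psi_{t^\circ}\ge y)\ge0.9$. This proves (11).

**Case 2: the term $\log\frac{\log T}{\delta}$.** Take $k=1$ and $y=\frac14\sqrt{\log(M/\delta)}$. Let $\mathcal G_{M+1}$ contain all the randomness, and put $h_j'=\mathbb E[h_j\mid\mathcal G_{j+1}]$.

For $j<M$ we have $h_j=g_j+h_{j+1}/2$. Hence $h_j-h_j'\sim N(0,I/(4\varphi_{j+1}))$, independently of $\mathcal G_{j+1}$. For $j=M$ this difference is zero. Dividing conditional characteristic functions shows that

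$$h_j'-\bar h_j\mid\mathcal G_j\sim N(0,s_j^2I),\qquad s_j^2\ge\tfrac45-\tfrac13=\tfrac7{15}.$$

Let $E_j\in\mathcal G_{j+1}$ be the event that $\langle u_t,h_j'\rangle>b_t$ for some $t$ in phase $j$. On $E_j$, the first such round is infeasible with probability at least $1/2$ given $\mathcal G_{j+1}$. Decomposing by the first $E_j$ that occurs and using (9), we get $\mathbb P(\bigcup_jE_j)\le4\delta$.

Let $F_j\in\mathcal G_j$ be the event that $\psi_t<y$ for some $t$ in phase $j$. We use the Gaussian bound $\mathbb P(N(0,1)\ge x)\ge\frac14e^{-x^2}$ for $x\ge0$, and the fact that $M/\delta\ge200$. On $F_j$ they give

$$\mathbb P(E_j\mid\mathcal G_j)\ge\tfrac14e^{-15y^2/7}\ge\tfrac14(\delta/M)^{1/7}\ge16\delta/M .$$

Since $E_i\in\mathcal G_j$ for $i<j$,

$$4\delta\ge\sum_j\mathbb P\Big(E_j\setminus\bigcup_{i<j}E_i\Big)\ge\frac{16\delta}{M}\sum_j\big(\mathbb P(F_j)-4\delta\big).$$

The average of $\mathbb P(F_j)$ is therefore at most $1/4+4\delta\le1/2$. This proves (11).

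**Case 3: the term $\min\{d,\,q-1+\log K\}$.** This term vanishes if $K=q=1$. Otherwise take

$$k=\min\{d-3,\ \max\{q-1,\lfloor\log_2K\rfloor\}\},\qquad y=\sqrt k/80 .$$

Let $\mathcal U_t=\mathcal Q_B$, with $B$ cycling through the blocks. Each $\mathcal D_t$ has $2^k$ rays. It spans at most $k+1$ dimensions, because $a_j$ is affine. Either $2^k\le K$ or $k+1\le q$, so the type is $(K,q)$.

Whatever the learner does, (13) gives $(P_t)_{ii}\le1/v_j+4\zeta/3$. Therefore $(P_t^{-1})_{ii}\ge1/(P_t)_{ii}\ge v_j-3\zeta$. The law of total variance yields $\mathbb E\hat h_{t,i}^2\le3\zeta$. We now combine four facts.

- By Markov's inequality, $\|\hat h_{t,B}\|\le y$ except with probability $0.02$.
- By (14), $b_t^*=-\|h_{j,B}\|_1/\sqrt k\le-2y$ except with probability $0.08$.
- By (9), the action is feasible except with probability $0.02$.
- By (13), $\langle u_t,h_j-\hat h_t\rangle\ge0$ with probability $1/2$.

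With probability at least $0.38$ all four hold, and then $b_t\ge\langle u_t,\hat h_t\rangle\ge-y\ge b_t^*+y$. This proves (11).

**Case 4: the term $d$, for algorithms safe on adaptive environments.** Take $k=1$ and $y=\sqrt p/80$. Offer one ray per round, with direction $u_t=Z_t/\|Z_t\|$ for a fresh $Z_t\sim N(0,P_t^{-1})$. Since $P_t$ depends only on earlier directions, all directions can be drawn before play. In this case let $\psi_t=b_t-\langle u_t,\hat h_t\rangle$.

Fix a round $t$ in phase $j$, and consider a second environment. It agrees with the first before round $t$. In round $t$ it offers the direction

$$u_t=(h_j-\hat h_t)/\|h_j-\hat h_t\|,$$

and afterwards it offers only $x_0$. It can compute $\hat h_t$ from $(g_i)_{i<j}$ and $(u_s,Y_s)_{s<t}$. On $\mathcal V$ it is a valid adaptive environment of type $(1,1)$, so (9) holds for it too.

In the second environment, feasibility means $\psi_t\ge\|h_j-\hat h_t\|$. Let $G$ be the vector of standardized coordinates of $h_j-\hat h_t$ in an eigenbasis of $P_t$. Cauchy–Schwarz gives $\|h_j-\hat h_t\|\ge\|G\|_1/\sqrt{\operatorname{tr}P_t}$, and $\operatorname{tr}P_t\le5p/4$. By (9) and (14), $\mathbb P(\psi_t\ge y)\ge0.9$.

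By (13), the conditional law of $u_t$ given $\mathcal F_t$ is the same in both environments. So $\mathbb P(\psi_t\ge y)\ge0.9$ in the first environment as well. There, $\langle u_t,h_j-\hat h_t\rangle$ is symmetric given $\mathcal F_t$ and $u_t$. Round $t$ is thus costly with probability at least $0.45$, which proves (11).

**Combining the cases.** The largest value of $y^2$ among the applicable cases is $\Omega(D+\log\frac{\log T}{\delta})$. Substituting it in (12) proves Theorem 14. ∎

### B.3 Multiple Constraints and Constraints in Expectation

**Multiple constraints.** Cases 1–4 apply when the other $m-1$ cost parameters are set to $(c_0,0,0,0)$. It remains to obtain (11) for $y=\frac12\sqrt{\log m}$, with $m\ge2$. The new definition of $\ell_0$ ensures $y\le\rho$.

Use the directions of Case 2 and set every $g_j=0$. Give all $m$ constraints the parameter $(c_0,0,1,0)$ and independent noise, generated as above. Then $b_t^*=0$.

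Fix a round $t$ in phase $j$. In the alternative environment, one uniformly chosen constraint has parameter $(c_0,0,1,\sigma yu_t/z_j)$. The action sets are unchanged through round $t$ and equal $\{x_0\}$ afterwards. This environment is valid by (8), and feasibility in round $t$ requires $b_t\ge y$.

The alternative shifts the variables $(Y_s)_{s<t}$ of the chosen constraint by a deterministic vector of squared norm at most $\frac43\zeta y^2\le y^2$. The $\chi^2$-divergence of this Gaussian mixture from the original law is therefore at most $(e^{y^2}-1)/m\le1/4$. The total variation distance is then at most $1/4$. In the original environment, $\mathbb P(b_t\ge y)\ge3/4-\delta$, which gives (11). ∎

**Constraints in expectation.** Let $\mathcal D_t$ consist of $0$ and the endpoints $a_j(u)$ for $u\in\mathcal U_t$. A distribution puts some mass $\alpha_t$ on the endpoints. Draw $u_t$ from its conditional law on them, chosen arbitrarily if $\alpha_t=0$, and let $\bar u_t$ be the mean of that law. The centered cost feedback can be generated by reporting $Y_t$ with probability $\alpha_t$, and $\xi_t'$ otherwise. After adding the seeds of these draws to $\mathcal F_t$, (13) is unchanged.

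Since $a_j$ is affine, the optimal value is the same as before, and (10) holds with $\bar u_t$ in place of $u_t$. In Cases 1, 2 and 4 the two vectors coincide. In Case 3, the final step uses only that the vector in (10) is $\mathcal F_t$-measurable, supported on $B$, and of norm at most one. The vector $\bar u_t$ has these properties, so all four cases apply. ∎
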